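\documentclass[10pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On Uniqueness in $N$-Player Discounted Linear Quadratic Games\\ with Normal Dynamics and Isotropic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines when the linear feedback Nash equilibrium (FNE) is unique in a class of discounted linear-quadratic games with any number of players and any state dimension. All input and control-weight matrices are the identity. If the system matrix is normal and each state weight is a positive multiple of the identity, we describe all FNE and prove that there is exactly one if and only if the moduli of the eigenvalues avoid an explicit set, made of a half-line and at most one bounded interval. This replaces the necessary condition for multiplicity of Cavalagli, Bemporad and Zanon, stated for two players and a scalar state, by a necessary and sufficient one. For two players and a symmetric system matrix with simple spectrum, we also count the FNE exactly. For two players sharing an arbitrary positive definite state weight, we drop normality and find the largest spectral-norm ball of system matrices, centered at zero, on which the FNE is unique. Two counterexamples show that the eigenvalue criterion needs both normality and isotropy.
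\end{abstract}

\section{Introduction}
The feedback Nash equilibria (FNE) of an infinite-horizon linear-quadratic (LQ) game are described by coupled Riccati equations~\cite{BO}, which may have several stabilizing solutions. Most of what is known about their number concerns a scalar state. In continuous time, Engwerda~\cite{Eng} gave necessary and sufficient conditions for uniqueness with $N$ players. In discrete time, Nortmann, Monti, Sassano and Mylvaganam~\cite{NMSM} derived geometric conditions for a two-player game to have zero, one, two or three FNE, and Salizzoni, Ouhamma and Kamgarpour~\cite{SOK} studied the two-player game through Gr\"obner bases. The scalar $N$-player game, which has up to $2^N-1$ equilibria, was reduced to one-variable equations in~\cite{NSM} and, with discounting, in~\cite{CBZN}. Our starting point is the paper of Cavalagli, Bemporad and Zanon~\cite{CBZ}. For a scalar system parameter $a$ and two players with state weights $\sigma_1>\sigma_2$, their Theorem~3.1 shows that exactly one FNE lies on a distinguished branch, and that further FNE can exist only if
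\begin{equation}\label{eq:old}
|a|\ge\sqrt{\sigma_1}+\sqrt{\sigma_1-\sigma_2}.
\end{equation}
They obtain the exact threshold when $\sigma_1=\sigma_2$, and leave vector states open. The difficulty with vector states is that the unknown matrices need not commute with each other or with the data. For instance, rotating a pair of scalar equilibria can produce infinitely many FNE~\cite{HYMM}.

This paper gives an exact uniqueness criterion in every dimension, for games with identity input and control-weight matrices. In Section~\ref{sec:general}, the system matrix is normal and the state weights are positive multiples of the identity. We prove a trace inequality which forces every value matrix to commute with the closed loop. It leads to a description of all FNE and to our main result, Theorem~\ref{thm:main}, a necessary and sufficient condition for uniqueness with $N$ players. For a scalar state, this condition is a discrete-time counterpart of~\cite{Eng}, built on the parametrization of~\cite{NSM}; with two players, it puts the geometric description of~\cite{NMSM} in the form of a single threshold. To our knowledge, no exact criterion was known for these games in dimension two or more. In Section~\ref{sec:symmetric}, the players are identical, and the system matrix and the positive definite state weight are arbitrary. We prove that the symmetric FNE is unique, and that the scalar two-player threshold of~\cite{CBZ} holds in spectral norm in every dimension. Section~\ref{sec:assumptions} shows that Theorem~\ref{thm:main} fails if either normality or isotropy is removed.

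\section*{Notation}
All matrices are real. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The symbols $\succeq$ and $\succ$ denote the usual order on symmetric matrices, and $|A|=(A^\top A)^{1/2}$. A matrix is normal if $A^\top A=AA^\top$. Symmetric, skew-symmetric, orthogonal and circulant matrices are examples.

\section{Problem Statement}
Consider $N\ge2$ players acting on the system
\begin{equation}\label{eq:dyn}
x_{t+1}=Ax_t+\sum_{i=1}^N u_{i,t},\qquad x_t,\ u_{i,t}\in\mathbb R^n .
\end{equation}
Player $i$ selects a linear feedback $u_{i,t}=K_ix_t$ and pays
\begin{equation}\label{eq:cost}
J_i=\sum_{t=0}^\infty\gamma^t\left(x_t^\top Q_ix_t+\|u_{i,t}\|^2\right),\qquad Q_i\succ0,\quad \gamma\in(0,1].
\end{equation}
The costs are \emph{isotropic} if $Q_i=\sigma_iI$ for all $i$. In that case we label the players so that $\sigma_1\ge\dots\ge\sigma_N>0$. For $n=1$ and $N=2$ this is the game of~\cite{CBZ}, up to positive factors in the costs that do not affect the equilibria.

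\begin{definition}[Feedback Nash Equilibrium]
A profile $K=(K_1,\dots,K_N)$ with closed loop $C=A+\sum_iK_i$ is a FNE if $\rho(C)<1/\sqrt\gamma$ and no player $i$ can lower $J_i$, from any initial state, by changing $K_i$ alone. It is a stable FNE if also $\rho(C)<1$.
\end{definition}

As noted in~\cite{CBZ}, replacing $(A,Q_i,K_i)$ by $(\sqrt\gamma A,\gamma Q_i,\sqrt\gamma K_i)$ maps the FNE bijectively onto those of an undiscounted game. Our statements are invariant under this scaling, so \emph{all proofs take $\gamma=1$}. We use the coupled Riccati equations in the following form.

\begin{proposition}[Characterization of FNE]\label{prop:riccati}
Let $\gamma=1$. The FNE are in one-to-one correspondence, through $K_i=-P_iC$, with the solutions $P_1,\dots,P_N\succ0$, $C\in\mathbb R^{n\times n}$ of
\begin{equation}\label{eq:ric}
P_i=Q_i+C^\top(P_i+P_i^2)C\quad\forall i,\qquad A=MC,\qquad M:=I+\sum_{i=1}^NP_i .
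\end{equation}
\end{proposition}
\begin{proof}
Player $i$ faces a regulator problem with system matrix $A_i=A+\sum_{j\ne i}K_j$. The pair $(A_i,I)$ is controllable and $Q_i\succ0$. By the classical regulator theorem, the equation $P_i=Q_i+A_i^\top P_i(I+P_i)^{-1}A_i$ has exactly one positive definite solution. Moreover, $-P_i(I+P_i)^{-1}A_i$ is stabilizing and is the only gain that is optimal from every initial state. With $C=A_i+K_i$, the gain $K_i$ equals this one if and only if $A_i=(I+P_i)C$, that is, $K_i=-P_iC$. Under this relation the regulator equations and $C=A+\sum_iK_i$ are equivalent to~\eqref{eq:ric}.
\end{proof}

\section{Characterization of Feedback Nash Equilibria}
\subsection{General Setting}\label{sec:general}
We begin with an inequality that involves the equation of a single player.

\begin{lemma}[Trace inequality]\label{lem:trace}
Let $\sigma>0$, $P\succ0$ and $P=\sigma I+C^\top(P+P^2)C$. Then
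\[
\|PCP^{-1/2}\|_F\le\|P^{1/2}C\|_F ,
\]
and equality implies $PC=CP$.
\end{lemma}
\begin{proof}
Choose an orthonormal basis in which $P=\diag(p_1,\dots,p_n)$. The polar decomposition gives $(P+P^2)^{1/2}C=O(P-\sigma I)^{1/2}$ with $O$ orthogonal. Hence
\[
\|PCP^{-1/2}\|_F^2=\sum_{j,k}O_{jk}^2\,\frac{p_j}{1+p_j}\Big(1-\frac{\sigma}{p_k}\Big),\qquad
\|P^{1/2}C\|_F^2=\sum_{j,k}O_{jk}^2\,\frac{p_k-\sigma}{1+p_j}.
\]
We use the classical rearrangement inequality in the following form. If $f,g$ are smooth with positive derivatives on $(0,\infty)$, then
\begin{equation}\label{eq:rearr}
\sum_{j,k}O_{jk}^2f(p_j)g(p_k)\le\sum_jf(p_j)g(p_j),
\end{equation}
with equality only if $O_{jk}=0$ whenever $p_j\ne p_k$. To verify it, let $h'=fg'$. Then $f(p_j)(g(p_k)-g(p_j))\le h(p_k)-h(p_j)$, strictly if $p_j\ne p_k$. Multiply by $O_{jk}^2$ and sum. The right-hand sides cancel because $(O_{jk}^2)$ is doubly stochastic.

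Apply~\eqref{eq:rearr} first with $f(p)=p/(1+p)$, $g(p)=1-\sigma/p$, and then with $f(p)=-1/(1+p)$, $g(p)=p-\sigma$. This yields
\[
\|PCP^{-1/2}\|_F^2\le\sum_j\frac{p_j-\sigma}{1+p_j}\le\|P^{1/2}C\|_F^2 .
\]
If equality holds, then $O$ commutes with $P$, and so does $C$.
\end{proof}

When $A$ is normal, summing over the players gives the reverse inequality.

\begin{lemma}[Commutation]\label{lem:comm}
If $A$ is normal and the costs are isotropic, every solution of~\eqref{eq:ric} with $P_1,\dots,P_N\succ0$ satisfies $P_iC=CP_i$ for all $i$.
\end{lemma}
\begin{proof}
Since $\|Ax\|=\|A^\top x\|$ for all $x$, there is an orthogonal $Z$ with $ZA=A^\top$. Thus $\tr(C^\top A)=\tr(CA^\top)=\tr(CZA)$. Put $P_0=I$ and substitute $A=\sum_{i=0}^NP_iC$ on both sides:
\[
\sum_{i=0}^N\|P_i^{1/2}C\|_F^2=\sum_{i=0}^N\tr\big(P_i^{1/2}CZ\cdot P_iCP_i^{-1/2}\big)
\le\frac12\sum_{i=0}^N\Big(\|P_i^{1/2}C\|_F^2+\|P_iCP_i^{-1/2}\|_F^2\Big).
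\]
The two norms agree for $i=0$. Therefore Lemma~\ref{lem:trace} holds with equality for every $i\ge1$.
\end{proof}

The matrices $P_i$ may still fail to commute with one another and with $A$. To describe the resulting equilibria, put $\xi_0=\sqrt{\sigma_1}$ and define, for $\xi\ge\xi_0$,
\begin{equation}\label{eq:F}
\begin{gathered}
s_i(\xi)=\sqrt{\xi^2-\sigma_i},\qquad c(\xi)=\sqrt{\xi^2+1/\gamma}-\xi,\\
F_0=c+\sum_{i=1}^N(\xi-s_i),\qquad F_1=F_0+2s_1,\qquad F_2=F_0+2s_2 .
\end{gathered}
\end{equation}
Note that $s_1\le\dots\le s_N$. In the scalar theory of~\cite{NSM,CBZN}, a FNE is specified by one parameter and one sign per player. In higher dimension the signs are replaced by orthogonal projections. For normal $A$, let $U$ be the orthogonal matrix with $A=U|A|$ and $U=I$ on $\ker A$. It commutes with $|A|$, and the eigenvalues of $|A|$ are the moduli of those of $A$.

\begin{proposition}[Structure of the FNE]\label{prop:structure}
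Let $A$ be normal and the costs isotropic. A profile $K$ is a FNE if and only if every $K_i$ vanishes on $\ker A$ and $(\ker A)^\perp$ is an orthogonal sum of $U$-invariant subspaces, called blocks, with the following property. On each block there are $\xi\ge\xi_0$ and orthogonal projections $\Pi_1,\dots,\Pi_N$ commuting with $U$, with $\Pi_i=0$ if $s_i(\xi)=0$, such that
\begin{equation}\label{eq:block}
|A|=F_0(\xi)I+2\sum_{i=1}^Ns_i(\xi)\Pi_i,\qquad K_i=-U\big((\xi-s_i(\xi))I+2s_i(\xi)\Pi_i\big).
\end{equation}
On such a block, $C=c(\xi)U$.
\end{proposition}
\begin{proof}
Take a FNE. By Lemma~\ref{lem:comm}, each $P_i$, and hence $M$, commutes with $C$, $C^\top$ and $|C|$. From $A=MC$ we obtain $\ker A=\ker C$, $|A|=M|C|$ and $C=U|C|$. Now $U$ equals $C|C|^{-1}$ on $(\ker C)^\perp$ and $I$ on $\ker C$, so it commutes with each $P_i$. It therefore commutes with $|C|=M^{-1}|A|$ as well.

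Take as blocks the eigenspaces of $|C|$ with positive eigenvalue. They are invariant under $U$ and all $P_i$. On the block with eigenvalue $c$, equation~\eqref{eq:ric} reads $P_i=\sigma_iI+c^2(P_i+P_i^2)$. Every eigenvalue $\kappa$ of $cP_i$ thus satisfies
\[
\kappa^2-2\xi\kappa+\sigma_i=0,\qquad \xi:=(1/c-c)/2 .
\]
Since $\kappa>0$, this forces $\xi\ge\xi_0$, $c=c(\xi)$ and $\kappa=\xi\pm s_i$. Hence $cP_i=(\xi-s_i)I+2s_i\Pi_i$ for a spectral projection $\Pi_i$ of $P_i$, which we take to be zero if $s_i=0$. This gives~\eqref{eq:block}.

Conversely, define $P_i$ by this formula and $C=c(\xi)U$ on each block, and put $P_i=\sigma_iI$, $C=0$ on $\ker A$. Then $P_i\succ0$ and~\eqref{eq:ric} holds.
\end{proof}

In particular $\rho(C)\le c(\xi_0)$. Every FNE is therefore stable when $\sigma_1>(1-\gamma)^2/(4\gamma^2)$, which is the standing assumption of~\cite{CBZ}. We do not need that assumption below.

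Only the three functions $F_0,F_1,F_2$ matter for uniqueness. The idea of deciding uniqueness from the lowest branches comes from the continuous-time scalar analysis in~\cite{Eng}.

\begin{lemma}[Geometry of the branches]\label{lem:shape}
The function $F_0$ decreases strictly to $0$, while $F_1$ and $F_2$ tend to $\infty$. Moreover:
\begin{itemize}
\item[(a)] $F_2$ is strictly convex, and if $\sigma_1>\sigma_2$ its minimum is not attained at $\xi_0$;
\item[(b)] the set $\{\xi>\xi_0:F_1'(\xi)<0\}$ is either empty or a bounded interval $(\xi_-,\xi_+)$, and $F_1'$ has at most two zeros. The set is empty if $N=2$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:shape}.
\end{proof}

Define the \emph{multiplicity set}
\begin{equation}\label{eq:Lambda}
\Lambda=\Lambda_1\cup\Lambda_2,\qquad \Lambda_1=[F_1(\xi_+),F_1(\xi_-)],\qquad \Lambda_2=\{F_2(\xi):\xi>\xi_0\},
\end{equation}
with $\Lambda_1=\emptyset$ if $F_1'$ is never negative. The set $\Lambda_2$ is a half-line with left endpoint $a^\star=\min_{\xi\ge\xi_0}F_2(\xi)$. It contains $a^\star$ unless the minimum is attained at $\xi_0$. Thus $\Lambda$ is determined by at most three critical points of explicit functions, and it does not depend on $n$.

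\begin{theorem}[Uniqueness and Multiplicity]\label{thm:main}
Consider the game \eqref{eq:dyn}--\eqref{eq:cost} with $N\ge2$, $n\ge1$, $A$ normal and isotropic costs.
\begin{itemize}
\item[(i)] A FNE exists. It is unique if and only if no eigenvalue of $A$ has its modulus in $\Lambda$.
\item[(ii)] In particular, the FNE is unique whenever
\begin{equation}\label{eq:explicit}
\rho(A)\le\sqrt{\sigma_1}+\sqrt{\sigma_1+1/\gamma}.
\end{equation}
\item[(iii)] Let $N=2$. Exactly one FNE satisfies $\|K_2\|\le\sqrt{\sigma_2}$. If $\sigma_1>\sigma_2$, other FNE exist if and only if
\begin{equation}\label{eq:astar}
\rho(A)\ge a^\star=\min_{\xi\ge\sqrt{\sigma_1}}\Big(\xi+\sqrt{\xi^2+1/\gamma}+\sqrt{\xi^2-\sigma_2}-\sqrt{\xi^2-\sigma_1}\Big).
\end{equation}
If $\sigma_1=\sigma_2$, other FNE exist if and only if~\eqref{eq:explicit} fails.
\end{itemize}
\end{theorem}
\begin{proof}
\emph{Existence.} For $\kappa>0$, put $\xi=(\kappa+\sigma_1/\kappa)/2$ and
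\[
\Phi(\kappa)=c(\xi)+\kappa+\sum_{i\ge2}(\xi-s_i(\xi)).
\]
For $\kappa\le\xi_0$ we have $\kappa=\xi-s_1$ and $\Phi=F_0(\xi)$, with $\xi$ decreasing in $\kappa$. For $\kappa\ge\xi_0$ we have $\kappa=\xi+s_1$ and $\Phi=F_1(\xi)$, with $\xi$ increasing in $\kappa$. By Lemma~\ref{lem:shape}, the continuous function $\Phi$ runs from $0$ to $\infty$. It increases strictly, except on the interval corresponding to $(\xi_-,\xi_+)$, where it decreases strictly. Hence $\Phi(\kappa)=a$ has a root for each $a>0$, and it has several exactly when $a\in\Lambda_1$.

Take as blocks the eigenspaces of $|A|$ with positive eigenvalue. On the one with eigenvalue $a$, choose a root $\kappa$. Put $\Pi_1=I$ if $\kappa>\xi_0$ and $\Pi_1=0$ otherwise, and put $\Pi_i=0$ for $i\ge2$. Proposition~\ref{prop:structure} gives a FNE $K^\circ$, with $K_1^\circ=-\kappa U$ on this block. Since $(\xi-s_2)(\xi+s_2)=\sigma_2$, a FNE has $\|K_2\|\le\sqrt{\sigma_2}$ if and only if $\Pi_2=0$ on all its blocks. This applies to $K^\circ$.

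\emph{Multiplicity.} Let $a\in\Lambda$ be an eigenvalue of $|A|$. If $a\in\Lambda_1$, another choice of $\kappa$ gives another FNE. If $a=F_2(\xi)$ with $\xi>\xi_0$, use this $\xi$ on the corresponding eigenspace, with $\Pi_2=I$ and all other projections zero. The resulting FNE has $\|K_2\|>\sqrt{\sigma_2}$, so it differs from $K^\circ$.

\emph{Uniqueness.} Let $K$ be any FNE. Suppose that some block has $\Pi_i\ne0$ with $i\ge2$, so that $s_i(\xi)>0$. By~\eqref{eq:block}, the largest eigenvalue $a$ of $|A|$ on that block satisfies
\[
a\ge F_0(\xi)+2s_i(\xi)\ge F_2(\xi).
\]
We claim that $a\in\Lambda_2$. This is clear if $\xi>\xi_0$. If $\xi=\xi_0$ and $\sigma_1>\sigma_2$, then $F_2(\xi_0)>a^\star$ by Lemma~\ref{lem:shape}. If $\xi=\xi_0$ and $\sigma_1=\sigma_2$, then $s_2=0<s_i$ and the second inequality is strict. In both cases $a>a^\star$, which proves the claim.

Consequently, if the spectrum of $|A|$ avoids $\Lambda$, then $\Pi_i=0$ for all $i\ge2$ on all blocks. Split each block into the kernel and the range of $\Pi_1$. On each piece, $|A|=aI$ and $K_1=-\kappa U$ with $\Phi(\kappa)=a$, and $\kappa$ determines the other gains. The root is unique because $a\notin\Lambda_1$, so $K=K^\circ$. This proves (i).

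For $N=2$ we have $\Lambda_1=\emptyset$. The same splitting argument then shows, for every normal $A$, that $K^\circ$ is the only FNE with $\Pi_2=0$ on all blocks. Since $F_2=c+2\xi+s_2-s_1$, the rest of (iii) follows from (i) and Lemma~\ref{lem:shape}(a). Here, when $\sigma_1=\sigma_2$, we use that $c+2\xi$ is strictly increasing.

\emph{The explicit bound.} The right side of~\eqref{eq:explicit} is the value of $c+2\xi$ at $\xi_0$. For every $N$ we have $F_2\ge c+2\xi$, so all points of $\Lambda_2$ exceed this value. At $\xi=\xi_+$, the equation $F_1'=0$ reads
\[
\sum_{i\ge2}\frac{\xi-s_i}{s_i}=\frac{\xi}{s_1}+\frac{\xi}{\sqrt{\xi^2+1}} .
\]
As $s_i\ge s_1$, it follows that $\sum_{i\ge2}(\xi-s_i)>\xi$, and so $F_1>c+2\xi$ at $\xi_+$. All points of $\Lambda_1$ therefore exceed the same value, which proves (ii).
\end{proof}

For $n=1$, the first assertion of (iii) is the statement on the bounded branch in~\cite[Thm.~3.1]{CBZ}. The explicit bound~\eqref{eq:explicit} is already strictly larger than the right side of~\eqref{eq:old} for all parameters.

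With three players no single threshold suffices, because $\Lambda$ can be disconnected. Take $\gamma=1$ and $(\sigma_1,\sigma_2,\sigma_3)=(100,98,98)$. The identity
\begin{equation}\label{eq:eight}
(3\xi-s_1)^2=8\sigma_1+(\xi-3s_1)^2
\end{equation}
gives $F_2=c+3\xi-s_1>\sqrt{800}>28.28$. On the other hand, $F_1=2\xi+\sqrt{\xi^2+1}+s_1-2s_2$ satisfies $F_1'(\sqrt{104})<3+\sqrt{104}\,(1/2-2/\sqrt6)<0$. So $\Lambda_1\ne\emptyset$ and $\xi_-<\sqrt{104}$. Since $(2s_2-s_1)^2=6+(s_2-2s_1)^2$, we get $F_1(\xi_-)<2\sqrt{104}+\sqrt{105}-\sqrt6<28.2$. As the scalar parameter $|a|$ grows, uniqueness is lost, regained, and lost again.

Theorem~\ref{thm:main} shows that uniqueness can be tested one eigenvalue at a time. The number of FNE, in contrast, depends on pairs of eigenvalues. Let $N=2$ and put $\nu(a)=1$ for $|a|<a^\star$ and $\nu(a)=3$ for $|a|>a^\star$. For $|a|=a^\star$, put $\nu(a)=2$ if $\sigma_1>\sigma_2$ and $\nu(a)=1$ if $\sigma_1=\sigma_2$.

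\begin{theorem}[Number of FNE]\label{thm:count}
Let $N=2$, let the costs be isotropic, and let $A$ be symmetric with distinct eigenvalues $a_1,\dots,a_n$. Form a graph on $\{1,\dots,n\}$ by joining $j$ and $k$ if $a_ja_k>0$ and some $\xi>\xi_0$ satisfies
\begin{equation}\label{eq:edge}
c(\xi)+2\xi=\frac{|a_j+a_k|}{2},\qquad s_2(\xi)-s_1(\xi)<\frac{|a_j-a_k|}2<s_1(\xi)+s_2(\xi).
\end{equation}
Then the number of FNE is
\[
\sum_{\mu}2^{|\mu|}\prod_{j\text{ not covered by }\mu}\nu(a_j),
\]
where $\mu$ ranges over all sets of pairwise disjoint edges, including the empty set.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:count}.
\end{proof}

For example, the game with $\gamma=1$, $\sigma_1=\sigma_2=1/4$ and $A=\diag(2,3)$ has exactly eleven FNE. Nine are diagonal and two are not.

\subsection{Symmetric Setting}\label{sec:symmetric}
We now let all players have the same weight $Q\succ0$, with no further assumption on $Q$ or $A$. The first result extends the existence and uniqueness of the symmetric FNE from the scalar case, \cite[Thm.~3.2]{CBZ} and \cite[Thm.~4.1]{CBZN}, to every dimension.

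\begin{theorem}\label{thm:sym}
Let $N\ge2$, $Q_1=\dots=Q_N=Q\succ0$ and $A\in\mathbb R^{n\times n}$. Then exactly one FNE satisfies $K_1=\dots=K_N$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sym}.
\end{proof}

The second result shows that the scalar threshold of~\cite[Thm.~3.3]{CBZ} is not lowered by the dimension, by non-normality of $A$, or by the conditioning of $Q$.

\begin{theorem}\label{thm:radius}
Let $N=2$, $Q_1=Q_2=Q\succ0$, and let $\sigma$ be the smallest eigenvalue of $Q$. The FNE is unique for every $A\in\mathbb R^{n\times n}$ with
\begin{equation}\label{eq:radius}
\|A\|\le\sqrt\sigma+\sqrt{\sigma+1/\gamma}.
\end{equation}
For every such $Q$, each larger value of $\|A\|$ is attained by a game with at least three FNE.
\end{theorem}
\begin{proof}
The difference $P_1-P_2$ satisfies a homogeneous linear equation. We show that this equation strictly improves a pair of matrix bounds, so the difference must vanish. The details are in Appendix~\ref{app:radius}.
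\end{proof}

\section{Role of the Assumptions}\label{sec:assumptions}
In this section $N=n=2$ and $\gamma=1$.

\subsection{Isotropy}
Without isotropy, uniqueness cannot be tested one mode at a time, even when all data are diagonal. Let $A=\diag(1,7/2)$ and $Q_1=Q_2=\diag(1/4,55/16)$. Both coordinate games satisfy $a^2\le4\sigma$, so each has a unique FNE by~\eqref{eq:explicit}. However,
\[
P_{1,2}=\frac12\begin{bmatrix}1&\pm1\\ \pm1&13\end{bmatrix},\qquad C=\diag(1/2,1/4)
\]
solve~\eqref{eq:ric}, because $M=\diag(2,14)$ and $P_i+P_i^2=\left[\begin{smallmatrix}1&\pm4\\ \pm4&49\end{smallmatrix}\right]$. Exchanging the players gives a second FNE, and Theorem~\ref{thm:sym} gives a third.

\subsection{Normality}
In view of Theorem~\ref{thm:radius}, one might expect $\|A\|<a^\star$ to imply uniqueness for every $A$. This is false for unequal weights.

\begin{proposition}\label{prop:nonnormal}
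There are isotropic costs with $\sigma_1>\sigma_2>0$ and a matrix $A\in\mathbb R^{2\times2}$ with $\rho(A)\le\|A\|<a^\star$ for which the two-player game has at least two FNE.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:nonnormal}.
\end{proof}

\section{Conclusions}
For the game \eqref{eq:dyn}--\eqref{eq:cost} with a normal system matrix and isotropic costs, we described all FNE and determined exactly when there is only one, for any number of players and any dimension. For two identical players we found the exact radius of uniqueness among all system matrices. We have not determined the uniqueness region for non-normal system matrices with unequal weights, and our arguments do not cover general input matrices. By Proposition~\ref{prop:nonnormal}, the scalar threshold cannot settle the first of these problems.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
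Each of $c$ and $\xi-s_i=\sigma_i/(\xi+s_i)$ decreases strictly to $0$, and $F_1,F_2\ge\xi$. This proves the first sentence. For $\xi>\xi_0$, put $w_0=\xi/\sqrt{\xi^2+1}$ and $w_i=\xi/s_i$ for $i\ge1$. Then
\[
F_j'=N-1+w_0+w_j-\sum_{i\ge1,\ i\ne j}w_i,\qquad j=1,2 .
\]
We use $w=w_1$ as the variable. It decreases from $\infty$ to $1$ as $\xi$ increases. Let $\theta_0=-1/\sigma_1$, let $\theta_i=\sigma_i/\sigma_1\in(0,1]$ for $i\ge1$, and put $d_i=\theta_i+(1-\theta_i)w^2\ge1$. For all $i\ge0$,
\[
w_i=w\,d_i^{-1/2},\qquad \frac{dw_i}{dw}=\theta_i\,d_i^{-3/2},\qquad \frac{d^2w_i}{dw^2}=-3\theta_i(1-\theta_i)\,w\,d_i^{-5/2}.
\]

(a) As functions of $w$, the term $w_0$ decreases strictly, while $w_2-w_1$ and $-w_i$ for $i\ge3$ do not increase. So $F_2'$ increases strictly with $\xi$. If $\sigma_1>\sigma_2$, then $w_1$ is the only unbounded term as $\xi\downarrow\xi_0$, and $F_2'\to-\infty$.

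(b) The term $w_0$ is strictly convex in $w$, and $w_i$ is concave for $i\ge2$. Hence $F_1'$ is strictly convex in $w$. It thus has at most two zeros and is negative on at most one interval. That interval is bounded in $\xi$, because $F_1'\to2$ as $\xi\to\infty$. For $N=2$, $F_1'=1+w_0+w_1-w_2>0$. \qed

\subsection{Proof of Theorem~\ref{thm:count}}\label{app:count}
\emph{Scalar case.} We show that the scalar game has $\nu(a)$ equilibria. For $a=0$ the only FNE is zero. For $a\ne0$, exactly one FNE has $\Pi_2=0$. By Proposition~\ref{prop:structure}, the others correspond to the roots of $F_2=|a|$ with $s_2>0$ and to the roots of $F_2+2s_1=|a|$ with $\xi>\xi_0$.

The function $F_2+2s_1=c+2\xi+s_1+s_2$ increases strictly. So the second equation has one root if $|a|>F_2(\xi_0)$, and none otherwise. If $\sigma_1=\sigma_2$, the same holds for the first equation, and $F_2(\xi_0)=a^\star$. If $\sigma_1>\sigma_2$, Lemma~\ref{lem:shape}(a) shows that the first equation has no root for $|a|<a^\star$, one for $|a|=a^\star$, two for $a^\star<|a|\le F_2(\xi_0)$, and one for larger $|a|$. The total is $\nu(a)$ in every case.

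\emph{General case.} Take a FNE. Since $U$ is symmetric and commutes with the $\Pi_i$, we may split the blocks so that $U=\pm I$ on each. Then $|A|=\pm A$ has simple spectrum on each block. Put $R_i=2\Pi_i-I$. By~\eqref{eq:block},
\[
T:=|A|-(c+2\xi)I=s_1R_1+s_2R_2 .
\]
As in the classical theory of two projections~\cite{Hal}, the matrix $T^2=(s_1^2+s_2^2)I+s_1s_2(R_1R_2+R_2R_1)$ commutes with $R_1$ and $R_2$. Each of its eigenspaces is spanned by one or two eigenvectors of $A$. In an orthonormal eigenbasis of $A$, the pairs $\{j,k\}$ at which $K_1$ or $K_2$ has a nonzero off-diagonal entry are therefore disjoint. Every remaining coordinate carries a scalar FNE.

On such a pair, $a_ja_k>0$ and, up to ordering, $T=\diag(h,-h)$ with $h=|a_j-a_k|/2$. Taking the trace gives the equation in~\eqref{eq:edge}, which determines $\xi$. The off-diagonal entries of $s_1R_1$ and $s_2R_2$ cancel, so both are nonzero. Hence $\xi>\xi_0$ and
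\[
R_i=\begin{bmatrix}\cos\phi_i&\sin\phi_i\\ \sin\phi_i&-\cos\phi_i\end{bmatrix},\qquad \sin\phi_i\ne0,\qquad s_1e^{\mathrm i\phi_1}+s_2e^{\mathrm i\phi_2}=h .
\]
This describes a nondegenerate triangle with sides $s_1,s_2,h$ on a fixed base. There are two solutions if the inequalities in~\eqref{eq:edge} hold, and none otherwise. Conversely, choose such solutions on disjoint edges and scalar FNE on the remaining coordinates. Proposition~\ref{prop:structure} shows that each choice gives a FNE, and different choices give different gains. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}
Players with equal gains face the same regulator problem, so their matrices $P_i$ coincide. By~\eqref{eq:ric}, symmetric FNE correspond to the solutions $P\succ0$ of
\[
P=Q+A^\top f(P)A,\qquad f(p)=\frac{p(1+p)}{(1+Np)^2}\in(0,1).
\]
The right side maps the compact convex set $\{P:Q\preceq P\preceq Q+A^\top A\}$ continuously into itself. Brouwer's theorem gives a solution.

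For uniqueness we use a contraction argument in the spirit of Bougerol's for the ordinary Riccati map~\cite{Bou}. For $P,\tilde P\succ0$ with orthonormal eigenvectors $u_j$, $v_k$ and eigenvalues $p_j$, $q_k$, put
\[
d(P,\tilde P)^2=\|P^{-1/2}(P-\tilde P)\tilde P^{-1/2}\|_F^2=4\sum_{j,k}(u_j^\top v_k)^2\sinh^2\Big(\frac12\log\frac{p_j}{q_k}\Big).
\]
Since
\[
\frac{pf'(p)}{f(p)}=1+\frac p{1+p}-\frac{2Np}{1+Np}\in(-1,1),
\]
we have $|\log(f(p)/f(q))|\le|\log(p/q)|$, and so $d(f(P),f(\tilde P))\le d(P,\tilde P)$.

Let $P$ and $\tilde P$ be solutions. Put $T=f(P)^{1/2}AP^{-1/2}$ and define $\tilde T$ likewise. Then $T^\top T=I-P^{-1/2}QP^{-1/2}$, so $\|T\|<1$, and similarly $\|\tilde T\|<1$. From $P-\tilde P=A^\top(f(P)-f(\tilde P))A$ we get
\[
d(P,\tilde P)\le\|T\|\,\|\tilde T\|\,d(f(P),f(\tilde P))\le\|T\|\,\|\tilde T\|\,d(P,\tilde P).
\]
Hence $P=\tilde P$. \qed

\subsection{Proof of Theorem~\ref{thm:radius}}\label{app:radius}
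Put $m=1+2\sigma$, $\ell=\sqrt{m^2-1}$ and $\beta=(m+\ell)/(2\ell)>1$. Condition~\eqref{eq:radius} says that $\|A\|^2\le m+\ell=2\beta\ell$. Given a FNE, define
\[
D=P_1-P_2,\qquad X=\tfrac12(DM^{-1}+M^{-1}D),\qquad W=I-M^{-2}\succ0 .
\]
The difference and the sum of the matrices $P_i+P_i^2$ are $\frac12(MD+DM)$ and $\frac12(M^2-I+D^2)$. Subtracting and adding the two equations in~\eqref{eq:ric}, with $C=M^{-1}A$, gives
\begin{equation}\label{eq:DM}
D=A^\top XA,\qquad M\succeq mI+\tfrac12A^\top WA+\tfrac12C^\top D^2C .
\end{equation}
By Theorem~\ref{thm:sym}, it suffices to prove $D=0$. Suppose not. Then $X\ne0$, and there is a smallest $t>0$ such that the four matrices
\[
W\pm X/t,\qquad I\pm\beta X/t
\]
are positive semidefinite. One of them is singular. Exchanging the players if needed, we may assume that it is $W-X/t$ or $I-\beta X/t$.

Let $E=D/(2t)$. The first relation in~\eqref{eq:DM} gives $E\preceq\frac12A^\top WA$ and $\|E\|\le\|A\|^2/(2\beta)\le\ell$. The second then gives
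\begin{equation}\label{eq:G}
G:=M-E-mI\succeq\tfrac12C^\top D^2C\succeq0,\qquad
M-\beta E-\beta\ell I=G+(\beta-1)(\ell I-E)\succeq G .
\end{equation}
Since $MXM=t(ME+EM)$ and $m^2-\ell^2=1$, we have
\begin{align*}
M(W-X/t)M&=\big[(M-E)^2-m^2I\big]+\big[\ell^2I-E^2\big],\\
M(I-\beta X/t)M&=\big[(M-\beta E)^2-\beta^2\ell^2I\big]+\beta^2\big[\ell^2I-E^2\big].
\end{align*}
All four brackets are positive semidefinite, by~\eqref{eq:G} and $\|E\|\le\ell$. One of the left-hand sides has a unit null vector $y$, which is then annihilated by both brackets on its line. The second bracket gives $\|Ey\|=\ell>0$. The first gives either $(M-E)y=my$ or $(M-\beta E)y=\beta\ell y$. In both cases $y^\top Gy=0$ by~\eqref{eq:G}, and hence $DCy=0$.

It follows that $y^\top Dy=(Ay)^\top X(Ay)=(Ay)^\top DCy=0$. Together with $y^\top Gy=0$, this gives $y^\top My=m$. By~\eqref{eq:DM} and $W\succ0$, we conclude that $Ay=0$. Then $Dy=A^\top XAy=0$, which contradicts $\|Ey\|=\ell$.

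For sharpness, let $Qv=\sigma v$ with $\|v\|=1$, and take $A=avv^\top$ with $a>\sqrt\sigma+\sqrt{\sigma+1}$. The scalar game on the span of $v$ has three FNE by Theorem~\ref{thm:count}. Each extends to a solution of~\eqref{eq:ric} by setting $C=0$ and $P_i=Q$ on $v^\perp$. \qed

\subsection{Proof of Proposition~\ref{prop:nonnormal}}\label{app:nonnormal}
Consider the following system in symmetric matrices $P_1,P_2$, with $(q_1,q_2)=(32,\varepsilon)$:
\begin{equation}\label{eq:scaled}
P_i=q_iI+C^\top(\varepsilon P_i+P_i^2)C,\qquad B=(\varepsilon I+P_1+P_2)C .
\end{equation}
For $\varepsilon>0$, it says that $(P_1/\varepsilon,P_2/\varepsilon,\sqrt\varepsilon\,C)$ solves~\eqref{eq:ric} with $A=B/\sqrt\varepsilon$, $\sigma_1=32/\varepsilon$ and $\sigma_2=1$. We construct two solutions with the same $B$.

\emph{First solution.} At $\varepsilon=0$, take
\[
P_1=\begin{bmatrix}250&-160\\-160&160\end{bmatrix},\quad
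P_2=\begin{bmatrix}225&0\\0&0\end{bmatrix},\quad
C_0=\begin{bmatrix}1/15&0\\71/480&-1/20\end{bmatrix},\quad
B_0=\begin{bmatrix}8&8\\13&-8\end{bmatrix}.
\]
These satisfy~\eqref{eq:scaled}, because $P_1C_0=\left[\begin{smallmatrix}-7&8\\13&-8\end{smallmatrix}\right]$ and $L:=P_2C_0=\diag(15,0)$. For small $\varepsilon$, keep $P_1$ fixed and put $C_\varepsilon=(\varepsilon P_1+P_1^2)^{-1/2}P_1C_0$. The equation of player~1 then continues to hold.

At $\varepsilon=0$, the derivative of the equation of player~2 with respect to $P_2$ is $X\mapsto X-LXC_0-C_0^\top XL$. The $(2,2)$, $(1,2)$ and $(1,1)$ entries of this matrix are $X_{22}$, $\frac74X_{12}$ and $-X_{11}-\frac{71}{16}X_{12}$, so the derivative is invertible. The implicit function theorem gives a solution $P_2(\varepsilon)\to\diag(225,0)$ with $C=C_\varepsilon$. Define $B_\varepsilon=(\varepsilon I+P_1+P_2(\varepsilon))C_\varepsilon$, which tends to $B_0$.

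\emph{Second solution.} Eliminate $C=(\varepsilon I+P_1+P_2)^{-1}B$ from~\eqref{eq:scaled}. At $(\varepsilon,B)=(0,B_0)$, the pair $(32I+B_0^\top B_0,\,0)$ is a solution. There the right side for player~2 has zero derivative, and the right side for player~1 has zero derivative with respect to $P_1$. The Jacobian of the system is thus block triangular with identity diagonal blocks. The implicit function theorem gives a solution at $(\varepsilon,B_\varepsilon)$ with $P_2\to0$.

For small $\varepsilon>0$ the two solutions are distinct. In both, $C$ stays bounded and $P_1\succ0$. Also $\varepsilon P_2+P_2^2\succeq-\varepsilon^2I/4$, so $P_2\succeq(\varepsilon-\varepsilon^2\|C\|^2/4)I\succ0$. Hence the game with $A=B_\varepsilon/\sqrt\varepsilon$ has at least two FNE.

Finally, $247I-B_0^\top B_0=\left[\begin{smallmatrix}14&40\\40&119\end{smallmatrix}\right]\succ0$, so $\|A\|<\sqrt{247/\varepsilon}$ for small $\varepsilon$. On the other hand, $s_2\ge\xi-1$ and~\eqref{eq:eight} give $a^\star\ge\sqrt{8\sigma_1}-1=\sqrt{256/\varepsilon}-1$. Thus $\|A\|<a^\star$ for small $\varepsilon$. \qed

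\begin{thebibliography}{10}
\bibitem{BO} T. Ba\c{s}ar and G. J. Olsder, \emph{Dynamic Noncooperative Game Theory}, 2nd ed. SIAM, 1999.

\bibitem{Eng} J. C. Engwerda, ``The solution set of the $N$-player scalar feedback Nash algebraic Riccati equations,'' \emph{IEEE Trans. Automat. Control}, vol.~45, no.~12, pp.~2363--2368, 2000.

\bibitem{NMSM} B. Nortmann, A. Monti, M. Sassano, and T. Mylvaganam, ``Feedback Nash equilibria for scalar two-player linear-quadratic discrete-time dynamic games,'' \emph{IFAC-PapersOnLine}, vol.~56, no.~2, pp.~1772--1777, 2023.

\bibitem{SOK} G. Salizzoni, R. Ouhamma, and M. Kamgarpour, ``Nash equilibria in scalar discrete-time linear quadratic games,'' in \emph{Proc. European Control Conference}, 2025.

\bibitem{NSM} B. Nortmann, M. Sassano, and T. Mylvaganam, ``Feedback Nash equilibria for scalar $N$-player linear quadratic dynamic games,'' \emph{Automatica}, vol.~174, art.~112133, 2025.

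\bibitem{CBZN} C. Cavalagli, A. Bemporad, and M. Zanon, ``Characterization and computation of feedback Nash equilibria in scalar discounted $N$-player linear quadratic games,'' arXiv:2606.13087, 2026.

\bibitem{CBZ} C. Cavalagli, A. Bemporad, and M. Zanon, ``On two-player scalar discounted linear quadratic games,'' arXiv:2603.13122, 2026.

\bibitem{HYMM} S. Huang, X. Yang, Y. Mu, and W. Mei, ``On finite-horizon approximation of an infinite-horizon feedback Nash equilibrium in discrete-time LQ games,'' arXiv:2506.19565, 2025.

\bibitem{Hal} P. R. Halmos, ``Two subspaces,'' \emph{Trans. Amer. Math. Soc.}, vol.~144, pp.~381--389, 1969.

\bibitem{Bou} P. Bougerol, ``Kalman filtering with random coefficients and contractions,'' \emph{SIAM J. Control Optim.}, vol.~31, no.~4, pp.~942--959, 1993.
\end{thebibliography}
\end{document}
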